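\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\bdiag}{BDiag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\tran}{{\mathsf{T}}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Minimax Performance Limits for Multiple-Model Estimation under Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the smallest gain from disturbances to point-wise prediction error that any estimator can guarantee for a linear system whose parameters switch, unobserved, within a finite set. Kjellqvist obtained such bounds for parameters that do not switch, with no guarantee on their gap, and left the jump-linear case open. Our bounds allow switching along a directed graph, and their ratio can be prescribed arbitrarily close to one. They come from pruned forward Riccati recursions. For a given model set, the number of stored matrices is bounded independently of the horizon if the system is uniformly exponentially stable, and polynomially if its transition matrices grow at most polynomially. In the stable case, one finite computation covers all horizons. These growth restrictions cannot simply be dropped. For two models whose state matrices have norm at most one, it is undecidable whether the gain is bounded over all horizons. If norms up to any fixed $\rho>1$ and any number of models are allowed, approximating the gain within a factor exponential in the horizon is NP-hard, even with six states.
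\end{abstract}

\section{Introduction}

Targets maneuver, sensors fail, and plants move between operating points. A finite set of linear models can describe such systems, provided that the active model is allowed to change. The estimator must then weigh mode sequences against each other, and the number of sequences typically grows exponentially with time.

Before designing an estimator, one would like to know how well any estimator could do. We study this question without statistical assumptions on the disturbances or the switching. The figure of merit is the optimal \emph{minimax performance level} $\gamma_N^\star$: the least gain from disturbances to the prediction error at time $N$, over all estimators, linear or not.

\subsection{Contributions}
For a model that is unknown but fixed, Kjellqvist \cite[Theorems 1 and 2]{K} bounded $\gamma_N^\star$ from above and below, using one backward Riccati recursion per pair of models and a bisection over the level. That paper gives no a priori bound on the gap, and it poses the extension to jump-linear systems as future work. We give this extension and prove limits on how far it can go.
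\begin{itemize}
\item Theorem~\ref{thm:main} gives upper and lower bounds with ratio $k/(k-1)$, for any integer $k\ge2$. They require neither stability nor distinguishability. For a given model set, the work is polynomial in $N$ and $k$ if the transition matrices grow at most polynomially.
\item Theorem~\ref{thm:all} shows that, under uniform exponential stability, one horizon determines the level at all longer horizons up to a sharp, geometrically small error.
\item Theorem~\ref{thm:hard} shows that the all-horizon problem becomes undecidable on the boundary of stability, and that the finite-horizon problem becomes NP-hard to approximate beyond it.
\end{itemize}
We also show that if the levels up to time $N$ have a known bound $\Gamma$, then a number of Kalman filters polynomial in $N$, $k$ and $\Gamma$ achieves the optimal level within the factor $k/(k-1)$ (Proposition~\ref{prop:est}). The degrees of all these polynomials depend on the state dimension.

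\subsection{Background}
Banks of Kalman filters go back to Magill \cite{Magill}. For switching systems, the usual Bayesian methods merge hypotheses to keep the bank small \cite{AF,BB}. Deterministic designs include Luenberger observers driven by a mode estimate \cite{ABB}. These works construct particular estimators, whereas a performance limit must account for all of them.

For a known model, Ba\c{s}ar \cite{Basar} characterized the optimal minimax level. Kjellqvist and Rantzer \cite{KR} constructed the minimax estimator for a finite set of fixed models, and \cite{K}, the work closest to ours, bounded its level. Treating each mode sequence as a separate time-varying model extends both to switching, but at a cost exponential in the horizon.

Our positive results use several known tools. Comparing signals that produce the same data is the basic argument of optimal recovery \cite{MR}. We combine it with Helly's theorem and with Maurey's sampling argument \cite{Pisier}; see \cite{ABMT} for related dimension-free geometry. Pruning quadratic functions at a controlled relative error is the idea of relaxed dynamic programming \cite{LR}. It has been applied to minimum-energy observers for switched systems \cite{AR}, to switched regulators \cite{ZAH}, and to sensor scheduling \cite{Vitus}. Riccati maps contract \cite{Bougerol}, and contraction has been used before to control pruning errors \cite{Qu}. What makes these tools applicable here is a reduction of the estimation game to a single minimization, whose Riccati recursion involves neither the estimator nor the level.

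On the negative side, boundedness of all products of two matrices is undecidable \cite{BT}. In our undecidable instances every product has norm at most one, so the difficulty has another source. Our reduction uses the known encoding of Diophantine equations in matrix products \cite{Bell}. Its intermediate problem is akin to cut-point isolation for probabilistic automata, which is $\Sigma_2^0$-complete \cite{CSV}.

\subsection{Outline}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} states the problem and the results, Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusions} concludes. Proofs and lemmata are collected in the appendix.

\section{Notation}\label{sec:notation}
We write $|x|$ for the Euclidean norm, $|x|_\infty$ for the maximum norm, $\|A\|$ for the spectral norm, and $|x|_A^2=x^\tran Ax$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order, $\lambda_{\max}$ is the largest eigenvalue, and $\bdiag(A_a)$ is the block-diagonal matrix with blocks $A_a$. A sequence $(x_0,\dots,x_t)$ is abbreviated $x_{[0:t]}$.

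\section{Minimax performance limits}\label{sec:main}
\subsection{Problem statement}
Consider the jump-linear system
\begin{equation}\label{eq:dyn}
x_{t+1}=F_{\sigma_t}x_t+w_t,\qquad y_t=H_{\sigma_t}x_t+v_t,\qquad 0\le t\le N-1,
\end{equation}
with $x_t\in\R^n$, $y_t\in\R^m$ and $N\ge1$. The mode sequence $\sigma_{[0:N]}$ is a \emph{path} in a known directed graph on $\{1,\dots,M\}$, meaning that each $(\sigma_t,\sigma_{t+1})$ is an edge. Paths may start anywhere, and every node has at least one incoming and one outgoing edge. The graph with only self-loops gives the \emph{fixed models} of \cite{K}. The graph with all $M^2$ edges gives \emph{arbitrary switching}.

A \emph{trajectory} is a path together with a solution of \eqref{eq:dyn}. Given positive definite weights $P_{0,i}$, $Q_i$, $R_i$ and initial estimates $\hat x_{0,i}$, put\footnote{The cost displayed in \cite{K} has $P_{0,i}$ in place of its inverse. We follow \cite{KR}, whose convention matches the Kalman recursions of both papers.}
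\[
\E(\hat x_0)=|x_0-\hat x_{0,\sigma_0}|^2_{P_{0,\sigma_0}^{-1}}+\sum_{t=0}^{N-1}\Big(|w_t|^2_{Q_{\sigma_t}^{-1}}+|v_t|^2_{R_{\sigma_t}^{-1}}\Big).
\]
We call $\E=\E(0)$ the \emph{energy} of the trajectory. An estimator is any map $\hat x_N=\mu(y_{[0:N-1]})$. The optimal level $\gamma_N^\star$ is the infimum of the $\gamma>0$ for which
\begin{equation}\label{eq:J}
J_N^\star(\hat x_0)=\inf_\mu\ \sup_{\text{trajectories}}\big\{|x_N-\hat x_N|^2-\gamma^2\E(\hat x_0)\big\}
\end{equation}
is finite. The all-horizon level is $\gamma_\infty^\star=\sup_{N\ge1}\gamma_N^\star$.

\begin{prop}\label{prop:gain}
The level $\gamma_N^\star$ is the least $\gamma$ for which some estimator satisfies $|x_N-\hat x_N|\le\gamma\sqrt\E$ on every trajectory. If $\gamma_N^\star\le\overline\gamma<\gamma$, then
\begin{equation}\label{eq:Jbound}
J_N^\star(\hat x_0)\le\frac{\gamma^2\overline\gamma^2}{\gamma^2-\overline\gamma^2}\max_i|\hat x_{0,i}|^2_{P_{0,i}^{-1}}.
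\end{equation}
Moreover, $\Delta_N/2\le\gamma_N^\star\le\Delta_N$, where $\Delta_N$ is the supremum of $|x_N-x_N'|$ over pairs of trajectories with equal outputs and energies at most one.
\end{prop}

The cost of our bounds depends on an open-loop condition number. Fix $q>0$ with $Q_i\succeq qI$ and $P_{0,i}\succeq qI$ for all $i$. Along a path, let $G_0=P_{0,\sigma_0}$ and $G_{t+1}=Q_{\sigma_t}+F_{\sigma_t}G_tF_{\sigma_t}^\tran$. Let $\kappa\ge1$ be any number such that
\begin{equation}\label{eq:kappa}
G_t\preceq\kappa qI\qquad\text{for all paths and all }0\le t\le N.
\end{equation}
Such a number always exists. Indeed, suppose that $Q_i,P_{0,i}\preceq\overline qI$, and that products of $t$ consecutive state matrices along a path have norm at most $b_t$. Then $\kappa=(\overline q/q)\sum_{t=0}^Nb_t^2$ will do. If $b_t$ decays geometrically, which is \emph{uniform exponential stability}, one $\kappa$ serves all horizons. If $b_t$ grows at most polynomially, then $\kappa$ can be taken polynomial in $N$. This covers $\|F_i\|\le1$, and also switching among constant-velocity and coordinated-turn models.

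\subsection{Forward Recursions}
Each path has its own Kalman filter. Start from $P_0=P_{0,\sigma_0}$, $\breve x_0=0$, $c_0=0$, and let $F,H,Q,R$ carry the index $\sigma_t$:
\begin{align*}
\tilde R_t&=R+HP_tH^\tran, & K_t&=FP_tH^\tran\tilde R_t^{-1},\\
P_{t+1}&=Q+FP_tF^\tran-K_t\tilde R_tK_t^\tran, & \breve x_{t+1}&=F\breve x_t+K_t(y_t-H\breve x_t),\\
c_{t+1}&=c_t+|y_t-H\breve x_t|^2_{\tilde R_t^{-1}}.
\end{align*}
Among the trajectories on this path with output $y_{[0:t-1]}$ and $x_t=x$, the least energy is \cite[Lemma 4 and Remark 1]{KR}
\begin{equation}\label{eq:f}
f(x)^2=|x-\breve x_t|^2_{P_t^{-1}}+c_t.
\end{equation}
The exact minimax estimator uses all of these filters. Polynomially many suffice for a nearly optimal one, even if the system is unstable.

\begin{prop}[Estimator with a polynomial bank]\label{prop:est}
Let $k\ge2$ be an integer, and suppose that $\gamma_t^\star\le\Gamma$ for $1\le t\le N$. There is a recursive estimator, depending on $k$, $N$ and $\Gamma$, that stores at most $C(kN)^{n+1}\Gamma^n$ Kalman filters and satisfies
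\[
|x_N-\hat x_N|\le\frac{k}{k-1}\gamma_N^\star\sqrt\E
\]
on every trajectory. The constant $C$ depends only on the models and the weights.
\end{prop}

\subsection{Coupled Recursions}
To bound $\gamma_N^\star$ before any data arrive, we follow several copies of the system that are forced to produce the same output. Fix an integer $k\ge2$ and let $r=\min\{k,n+1\}$. Let $\Theta_k$ be the set of $\theta\in\R^r$ whose entries are positive integer multiples of $1/k$ with sum one. For $\theta\in\Theta_k$, a tuple of modes $\bi=(i_1,\dots,i_r)$, and $z=(x^1,\dots,x^r)\in\R^{nr}$, define
\[
\mathbf F_\bi=\bdiag(F_{i_a}),\qquad \mathbf Q_\bi=\bdiag(Q_{i_a}/\theta_a),\qquad \mathbf P_\bi=\bdiag(P_{0,i_a}/\theta_a).
\]
Define positive semidefinite matrices $\mathbf S_\bi$ and $\mathbf D$ by
\[
|z|^2_{\mathbf S_\bi}=\min_{y\in\R^m}\sum_{a=1}^r\theta_a|y-H_{i_a}x^a|^2_{R_{i_a}^{-1}},\qquad
|z|^2_{\mathbf D}=\min_{\hat x\in\R^n}\sum_{a=1}^r\theta_a|x^a-\hat x|^2.
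\]
The first form is the price of making the outputs agree. The second is the error that no common estimate can avoid. The coupled Riccati map is
\begin{equation}\label{eq:ric}
\Ric_\bi(\Pi)=\mathbf Q_\bi+\mathbf F_\bi(\Pi^{-1}+\mathbf S_\bi)^{-1}\mathbf F_\bi^\tran.
\end{equation}
We propagate finite sets of matrices, called \emph{banks}, starting from $\mathcal B_0(\theta,\bi)=\{\mathbf P_\bi\}$. With $h=\lceil3\sqrt n\,(k\kappa)^{3/2}\rceil$, the bank $\mathcal B_{t+1}(\theta,\bj)$ is formed in two steps.
\begin{enumerate}
\item \emph{Propagate.} The candidates are the matrices $\Ric_\bi(\Pi)$ such that $\Pi\in\mathcal B_t(\theta,\bi)$ and every $(i_a,j_a)$ is an edge.
\item \emph{Prune.} For each $u\in\mathbb Z^{nr}$ with $|u|_\infty\le h$, keep one candidate $\Pi'$ that minimizes $u^\tran(\Pi')^{-1}u$. Discard the candidates that are never selected.
\end{enumerate}
Finally, set
\[
\underline\gamma_N^2=\max\big\{\lambda_{\max}(\mathbf D\Pi):\ \theta\in\Theta_k,\ \bi\in\{1,\dots,M\}^r,\ \Pi\in\mathcal B_N(\theta,\bi)\big\}.
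\]

\begin{theorem}[Upper and Lower Bounds]\label{thm:main}
For the system \eqref{eq:dyn}, any integer $k\ge2$, and any $\kappa$ satisfying \eqref{eq:kappa},
\[
\underline\gamma_N\le\gamma_N^\star\le\overline\gamma_N:=\frac{k}{k-1}\,\underline\gamma_N.
\]
At each time, the banks together contain at most
\begin{equation}\label{eq:count}
k^nM^r\big(8\sqrt n\,(k\kappa)^{3/2}\big)^{nr}
\end{equation}
matrices. For fixed $n$ and rational data, they can be computed exactly in time polynomial in $N$, $k$, $\kappa$ and the bit length of the data.
\end{theorem}

No bisection is involved, and one run gives the bounds for all horizons up to $N$. Inserting $\overline\gamma_N$ in \eqref{eq:Jbound} bounds the value of the game.

\begin{remark}\label{rem:fixed}
For fixed models each bank is a single matrix, so nothing is pruned and $\kappa$ plays no role. The ratio then improves to $\sqrt{k/(k-1)}$. With $k=2$ and stationary initial weights, $\underline\gamma_N$ is the lower bound of \cite[Theorem 2]{K}, which is therefore always within a factor $\sqrt2$ of $\gamma_N^\star$.
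\end{remark}

For stable systems, the recursion can be stopped early.

\begin{theorem}[All Horizons]\label{thm:all}
Suppose that one $\kappa$ satisfies \eqref{eq:kappa} for all $N$, and let $s_L=1-(1-1/\kappa)^{L+1}$. Then
\begin{equation}\label{eq:all}
\sqrt{s_L}\,\gamma_L^\star\le\gamma_N^\star\le\gamma_L^\star/\sqrt{s_L}\qquad\text{for all }N\ge L\ge1.
\end{equation}
In particular, $\gamma_N^\star$ converges as $N\to\infty$, and
\[
\max_{1\le N\le L}\underline\gamma_N\le\gamma_\infty^\star\le\frac{k}{(k-1)\sqrt{s_L}}\max_{1\le N\le L}\underline\gamma_N.
\]
The upper bound in \eqref{eq:all} is the best possible in terms of $\kappa$ and $L$.
\end{theorem}

\subsection{Computational Limits}
Theorem~\ref{thm:all} needs stability, and the count \eqref{eq:count} is exponential in $N$ when $\kappa$ is. The next theorem shows that other methods meet the same two obstacles. Call an instance \emph{fully measured} if its data are rational, switching is arbitrary, all weights are identity matrices, and the first $n$ rows of every $H_i$ form $I_n$. The whole state is then seen through a sensor that does not switch.

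\begin{theorem}[Hardness]\label{thm:hard}
The following statements hold for fully measured instances.
\begin{enumerate}
\item[(a)] There are constants $n_0$ and $C_0$ such that, for $M=2$, $n=n_0$ and $\|F_1\|,\|F_2\|\le1$, no algorithm distinguishes $\gamma_\infty^\star\le C_0$ from $\gamma_\infty^\star=\infty$. On this class, deciding whether $\gamma_\infty^\star<\infty$ is $\Sigma_2^0$-complete.
\item[(b)] Fix a rational $\rho\in(1,2]$ and $\varepsilon\in(0,1)$. Let $n=6$ and $\|F_i\|\le\rho$, with $M$ part of the input and $N$ given in unary, large enough that $\rho^{(1-\varepsilon)N}>54$. It is NP-hard to distinguish $\gamma_N^\star\le54$ from $\gamma_N^\star\ge\rho^{(1-\varepsilon)N}$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (a), the instances with $\gamma_\infty^\star<\infty$ cannot be listed by an algorithm. Hence every effective hierarchy of sufficient conditions, whether built on Riccati inequalities, linear matrix inequalities or sums of squares, misses some of them at all of its levels. The exponential rate in (b) is optimal, since $1\le\gamma_N^\star\le\sqrt{N+1}\,\rho^N$ on that class; the upper bound comes from $\hat x_N=0$.
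\end{remark}

\section{Examples}\label{sec:examples}
Both examples have two scalar models and unit weights.

\paragraph{Unknown sensor sign.}
Let $F_1=F_2=F$, $H_1=1$ and $H_2=-1$, with either fixed models or arbitrary switching. Negating the state and the process disturbance while swapping the modes preserves both output and energy. Thus $x_N$ cannot be told from $-x_N$, the estimate $\hat x_N=0$ is optimal, and
\[
(\gamma_N^\star)^2=\sum_{t=0}^NF^{2t}.
\]
For $F^2=1-1/\kappa$, condition \eqref{eq:kappa} holds at all horizons with $q=1$, and $(\gamma_L^\star)^2=\kappa s_L$. So $\gamma_N^\star/\gamma_L^\star\to1/\sqrt{s_L}$ as $N\to\infty$, which proves the last claim of Theorem~\ref{thm:all}.

\paragraph{An integrator that can reset.}
Let $F_1=1$, $F_2=0$ and $H_1=H_2=1$. Two trajectories with equal outputs and energies at most one satisfy $|x_{N-1}-x_{N-1}'|\le2$. For fixed models, the states of the second model have magnitude at most one. It follows that $\gamma_N^\star\le\Delta_N\le5$ for all $N$. Under arbitrary switching, in contrast,
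\[
\tfrac12\sqrt{N+4}\le\gamma_N^\star\le\tfrac12\sqrt{N+5}.
\]
For the lower bound, reach $x_{N-1}=x$ in mode 1 with energy $x^2/N$. Then apply either mode 1 with disturbance $w$, or mode 2 with disturbance $-w$. One of the two errors is at least $|x/2+w|$, and the maximum of $(x/2+w)^2/(x^2/N+w^2)$ is $N/4+1$. For the upper bound, the estimate $y_{N-1}/2$ has error $\pm x_{N-1}/2-v_{N-1}/2+w_{N-1}$, and the Cauchy--Schwarz inequality applies. The same mechanism, a large state built cheaply and followed by a hidden switch, drives the proof of Theorem~\ref{thm:hard}.

\section{Conclusions}\label{sec:conclusions}
The minimax performance level of a jump-linear system can be enclosed to any relative accuracy by forward Riccati recursions. In fixed state dimension, the cost is polynomial in the horizon and the open-loop condition number, despite the exponential number of mode sequences. Stable systems admit bounds for all horizons at once. Marginal stability already makes the all-horizon question undecidable, and an arbitrarily small exponential growth rate makes the finite-horizon question NP-hard.

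\subsection{Future Work}
The count \eqref{eq:count} is a worst-case guarantee and is very large even for small $n$. We have not optimized its exponent or tested the recursion numerically. Any pruning rule that satisfies \eqref{eq:prune} below gives the same bounds, so adaptive rules are worth exploring. We also leave open whether $\gamma_\infty^\star<\infty$ always permits a nearly optimal estimator with a number of filters independent of the horizon.

\appendix
\section*{Appendix}
\section{Proofs}
\subsection{Proof strategy}
We first eliminate the estimator from \eqref{eq:J} by comparing trajectories that share an output. Sampling makes the weights in this comparison multiples of $1/k$, and forward dynamic programming then leads to \eqref{eq:ric}. Each Riccati step removes a fraction $1/\kappa$ of the existing relative error. This keeps pruning errors from accumulating and also proves Theorem~\ref{thm:all}. The hardness results follow by embedding a problem about matrix orbits. The lemmata are stated and proved in Appendix~\ref{app:lemmata}.

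\subsection{Ensembles and the proof of Proposition~\ref{prop:gain}}
An \emph{ensemble} is a finite list of trajectories with a common output, together with positive weights $\theta_a$ of sum one. Its \emph{spread} and \emph{mean energy} are
\[
\mathcal V=\min_{\hat x}\sum_a\theta_a|x_N^a-\hat x|^2,\qquad\overline\E=\sum_a\theta_a\E^a.
\]

Call $\gamma$ attainable if some estimator satisfies $|x_N-\hat x_N|\le\gamma\sqrt\E$ on every trajectory. Equivalently, for each output, the closed balls with centres $x_N$ and radii $\gamma\sqrt\E$, taken over the trajectories with that output, have a common point. The zero estimator attains some finite level. By compactness of the balls there is a least attainable level $g$. It is positive because $w_{N-1}$ does not affect the output. Averaging the squared error bound over an ensemble gives
\begin{equation}\label{eq:weak}
\mathcal V\le g^2\overline\E\quad\text{for every ensemble.}
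\end{equation}
If $0<\gamma<g$, the balls have no common point for some output. Lemma~\ref{lem:balls} then gives
\begin{equation}\label{eq:strong}
\mathcal V>\gamma^2\overline\E\quad\text{for some ensemble with at most $n+1$ members.}
\end{equation}
Multiply all signals in this ensemble by $\Lambda$. For any estimator, the weighted average of the objective in \eqref{eq:J} is at least $\Lambda^2(\mathcal V-\gamma^2\overline\E)-O(\Lambda)$ as $\Lambda\to\infty$. Hence $J_N^\star(\hat x_0)=\infty$ for $\gamma<g$.

Now let $g\le\overline\gamma<\gamma$ and $s=\overline\gamma^2/\gamma^2$. In any Euclidean norm, $s|x|^2\le|x-x'|^2+\frac{s}{1-s}|x'|^2$. Therefore
\[
\overline\gamma^2\E\le\gamma^2\E(\hat x_0)+\frac{\gamma^2s}{1-s}\max_i|\hat x_{0,i}|^2_{P_{0,i}^{-1}}.
\]
An estimator attaining $g$ thus gives \eqref{eq:Jbound}, and so $g=\gamma_N^\star$.

The triangle inequality gives $\Delta_N\le2g$. For $g\le\Delta_N$, let the estimator report the terminal state of a trajectory of least energy with the observed output. That trajectory has no more energy than the true one, so scaling bounds the error by $\Delta_N\sqrt\E$. \qed

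\subsection{Forward recursion and the proof of Proposition~\ref{prop:est}}
The estimator stores a set of paths with their filters, initially the $M$ paths of length zero. At time $t\ge1$ it extends the stored paths along all edges. Each resulting candidate has a function $f\ge0$ given by \eqref{eq:f}. Let $\eta^2$ be the least $c_t$ among the candidates. Translate the argument of all the functions so that the $\breve x_t$ of a candidate attaining $\eta^2$ is at the origin. Every candidate then satisfies
\begin{equation}\label{eq:three}
|f(x)-f(x')|\le\frac{|x-x'|}{\sqrt q},\qquad f(x)\ge\max\Big\{\eta,\frac{|x|}{2\Gamma}\Big\},\qquad f(0)\le C_1^N\eta,
\end{equation}
where $C_1\ge1$ depends only on the models and weights.

The first inequality follows from $P_t\succeq qI$. For the second, $f\ge\eta$ by definition, and two trajectories with the observed output end at $x$ and $0$ with energies $f(x)^2$ and $\eta^2$. Proposition~\ref{prop:gain} gives $|x|\le\Gamma(f(x)+\eta)\le2\Gamma f(x)$. For the third, work in the original coordinates. The outputs and the terminal state of the trajectory with energy $\eta^2$ are bounded by $\eta$ times an exponential in $N$. Any path can reproduce them by taking $x_0=\dots=x_{t-1}=0$, assigning the outputs to $v$, and assigning the terminal state to $w_{t-1}$.

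Suppose first that $\eta>0$. Put
\[
\delta=\frac1{5kN},\quad\alpha=\delta\eta\sqrt{q/n},\quad h'=\big\lceil4\Gamma\sqrt{n/q}/\delta\big\rceil,\quad j_*=\big\lceil\log_2(C_1^N/\delta)\big\rceil,
\]
so that $\alpha h'\ge4\Gamma\eta$. The test points are $2^j\alpha u$, where $0\le j\le j_*$, $u\in\mathbb Z^n$ and $|u|_\infty\le h'$. For each test point and each value of $\sigma_t$, keep a candidate with the least $f$ at that point. We claim that for every candidate $f$ and every $x$, some kept $\tilde f$ with the same $\sigma_t$ satisfies
\begin{equation}\label{eq:online}
\tilde f(x)\le(1-\delta)^{-5}f(x).
\end{equation}

Let $\varrho=2^{j_*}\alpha h'$. If $|x|_\infty\le\varrho$, take the least $j\ge0$ with $|x|_\infty\le2^j\alpha h'$. Then $f(x)\ge2^j\eta$ by \eqref{eq:three}. A test point lies within distance $2^j\alpha\sqrt n/2$ of $x$. The candidate kept there satisfies
\[
\tilde f(x)\le f(x)+2^j\alpha\sqrt{n/q}=f(x)+2^j\delta\eta\le(1+\delta)f(x).
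\]
If $|x|_\infty\ge\varrho$, every candidate has $f(x)\ge2^{j_*+1}\eta\ge f(0)/\delta$. By the triangle inequality, $f(x)$ differs from $|x|_{P_t^{-1}}$ by at most $f(0)$. Hence, for every candidate and its own $P_t$,
\[
(1-\delta)f(x)\le|x|_{P_t^{-1}}\le(1+\delta)f(x).
\]
Choose the $\tilde f$ that works at the boundary point $\varrho x/|x|_\infty$. Apply the last display to $f$ and $\tilde f$, at that point and at $x$. Homogeneity of the middle term gives $\tilde f(x)\le(1+\delta)^3(1-\delta)^{-2}f(x)$, which proves \eqref{eq:online}.

If $\eta=0$, every $f$ is a norm by \eqref{eq:three}. Use the test points defined with $1$ in place of $\eta$. The first argument still applies on $|x|_\infty=\varrho$, where it needs only $f(x)\ge|x|/(2\Gamma)$ and the Lipschitz bound. Homogeneity extends it to all $x$.

A dynamic programming step adds a nonnegative cost and minimizes, so it does not enlarge a relative error. By \eqref{eq:online} and induction, every trajectory with the observed output therefore satisfies
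\[
\tilde f(x_N)\le(1-\delta)^{-5N}\sqrt\E\le\frac k{k-1}\sqrt\E
\]
for some $\tilde f$ kept at time $N$, now in the original coordinates. Choose $\hat x_N$ so that $|x-\hat x_N|\le\gamma\tilde f(x)$ for all $x$ and all kept $\tilde f$, with $\gamma$ as small as possible. This is the minimax estimate for the kept paths. These are admissible paths, so $\gamma\le\gamma_N^\star$, and the error bound follows.

At most $M(j_*+1)(2h'+1)^n$ paths are kept, and there are at most $M$ times as many candidates. We have $j_*=O(kN)$, and $h'=O(kN\Gamma)$ because $\Gamma\ge\gamma_1^\star>0$. This gives the count. \qed

\subsection{Upper and lower bounds}
Fix $\theta\in\Theta_k$ and $r$ paths, and let $\bi_t$ be their modes at time $t$. Define the unpruned solution by $\Pi_0=\mathbf P_{\bi_0}$ and $\Pi_{t+1}=\Ric_{\bi_t}(\Pi_t)$. Parameterize an ensemble on these paths by its stacked states $z_{[0:N]}$ and its common output. Minimizing the mean energy over the output leaves
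\begin{equation}\label{eq:form}
|z_0|^2_{\mathbf P_{\bi_0}^{-1}}+\sum_{t=0}^{N-1}\Big(|z_t|^2_{\mathbf S_{\bi_t}}+|z_{t+1}-\mathbf F_{\bi_t}z_t|^2_{\mathbf Q_{\bi_t}^{-1}}\Big).
\end{equation}
By Lemma~\ref{lem:ric}(i), its minimum for given $z_N$ is $|z_N|^2_{\Pi_N^{-1}}$. The spread is $|z_N|^2_{\mathbf D}$. So the largest ratio $\mathcal V/\overline\E$ on these paths is $\lambda_{\max}(\mathbf D\Pi_N)$. Let $\beta_N^2$ be the maximum of this number over $\Theta_k$ and all tuples of paths. We claim that
\begin{equation}\label{eq:beta}
(1-1/k)(\gamma_N^\star)^2\le\beta_N^2\le(\gamma_N^\star)^2.
\end{equation}

The right inequality is \eqref{eq:weak}. For the left one, take $\gamma<\gamma_N^\star$ and the ensemble in \eqref{eq:strong}. Draw $k$ members independently according to its weights, and give each draw weight $1/k$. The new ensemble has expected spread $(1-1/k)\mathcal V$ and expected mean energy $\overline\E$. Some outcome therefore has spread greater than $(1-1/k)\gamma^2$ times its mean energy. It has at most $r$ distinct members, so its $k$ draws can be split into exactly $r$ nonempty groups of identical draws. The group weights form an element of $\Theta_k$. Letting $\gamma\uparrow\gamma_N^\star$ proves \eqref{eq:beta}.

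Put $\mathbf W=\bdiag(\theta_aI_n)$. By Lemma~\ref{lem:ric}(ii), $\Pi_t\preceq\bdiag(G_t^a/\theta_a)$, where $G_t^a$ belongs to the $a$th path. Consequently, for every unpruned solution, every $t\le N$ and every $\bi$,
\begin{equation}\label{eq:sandwich}
q\mathbf W^{-1}\preceq\Pi_t\preceq\kappa q\mathbf W^{-1}\preceq\kappa\mathbf Q_\bi.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every candidate is an unpruned solution for some tuple of paths. Hence $\underline\gamma_N\le\beta_N\le\gamma_N^\star$, and all candidates satisfy \eqref{eq:sandwich}.

We first show that for every candidate $\Pi$ and every $z$, the corresponding bank contains a $\tilde\Pi$ with
\begin{equation}\label{eq:prune}
|z|^2_{\tilde\Pi^{-1}}\le\Big(1+\frac1{k\kappa}\Big)|z|^2_{\Pi^{-1}}.
\end{equation}
By homogeneity, assume $|z|_\infty=h$. Since $\theta_a\ge1/k$, \eqref{eq:sandwich} gives $|z|_{\Pi^{-1}}\ge h/\sqrt{k\kappa q}$. Round $z$ to an integer vector $u$, so that $|u|_\infty\le h$ and $|u-z|_{\mathbf W}\le\sqrt n/2$. Let $\tilde\Pi$ be the candidate kept for $u$. Two triangle inequalities and \eqref{eq:sandwich} give
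\[
|z|_{\tilde\Pi^{-1}}\le|z|_{\Pi^{-1}}+\sqrt{n/q}\le\Big(1+\frac{\sqrt{nk\kappa}}h\Big)|z|_{\Pi^{-1}}\le\Big(1+\frac1{3k\kappa}\Big)|z|_{\Pi^{-1}}.
\]
Squaring proves \eqref{eq:prune}.

Let $s=1-1/k$, and fix an unpruned solution. We show by induction that for every $z$ there is a $\Pi\in\mathcal B_t(\theta,\bi_t)$ with
\begin{equation}\label{eq:induct}
|z|^2_{\Pi^{-1}}\le|z|^2_{(s\Pi_t)^{-1}}.
\end{equation}
This is clear for $t=0$. Given $z'$, let $z$ be the minimizer in Lemma~\ref{lem:ric}(i) for $\Ric_{\bi_t}(s\Pi_t)$ at $z'$. Take $\Pi$ from \eqref{eq:induct} at this $z$. Lemma~\ref{lem:ric}(i) and (iii), with \eqref{eq:sandwich}, give
\[
|z'|^2_{\Ric_{\bi_t}(\Pi)^{-1}}\le|z'|^2_{\Ric_{\bi_t}(s\Pi_t)^{-1}}\le\Big(s+\frac1{k\kappa}\Big)^{-1}|z'|^2_{\Pi_{t+1}^{-1}}.
\]
The matrix $\Ric_{\bi_t}(\Pi)$ is a candidate for $\mathcal B_{t+1}(\theta,\bi_{t+1})$. Since $(1+\frac1{k\kappa})/(s+\frac1{k\kappa})\le1/s$, inequality \eqref{eq:prune} completes the induction.

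Apply \eqref{eq:induct} at $t=N$ to the weights, paths and vector that attain $\beta_N$. Together with \eqref{eq:beta}, this gives $\underline\gamma_N^2\ge s\beta_N^2\ge s^2(\gamma_N^\star)^2$, which is the upper bound.

There are at most $k^{r-1}M^r$ banks. Each has at most $(2h+1)^{nr}$ members, and $2h+1\le8\sqrt n(k\kappa)^{3/2}$. This proves \eqref{eq:count}. For fixed $n$, the number of matrix operations is therefore polynomial. The inverse of each candidate is a Schur complement of the matrix of a form \eqref{eq:form}, which is rational and of polynomial size. Its entries are ratios of minors, so all bit lengths are polynomial as well.
\end{proof}

For Remark~\ref{rem:fixed}, note that $\underline\gamma_N=\beta_N$ when nothing is pruned, so \eqref{eq:beta} applies directly. Let $k=2$, let $P_i$ be the stationary Kalman covariances, and suppose $\gamma^2I\succ P_i$ for all $i$. Use \eqref{eq:f} and maximize over the two terminal states. The condition $\beta_N\le\gamma$ becomes
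\[
|\breve x_{N,i}-\breve x_{N,j}|^2_{(2\gamma^2I-P_i-P_j)^{-1}}\le c_{N,i}+c_{N,j}\qquad\text{for all $i$, $j$ and all outputs}.
\]
This is the condition behind the lower bound in \cite[Appendix B]{K}. The pairs $i=j$ give $\beta_N^2I\succeq P_i$, which is the remaining necessary condition there.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The last $L$ steps of a tuple of paths of length $N$ form a tuple of length $L$. Every tuple of length $L$ arises in this way, because each node has an incoming edge. Let $\Pi_t$ and $\Pi_t'$ be the unpruned solutions for the long and the short tuple. We claim that
\[
\Pi_{N-L+t}\succeq s_t\Pi_t'\quad\text{and}\quad\Pi_t'\succeq s_t\Pi_{N-L+t},\qquad0\le t\le L.
\]
For $t=0$ this follows from \eqref{eq:sandwich}, as $s_0=1/\kappa$. The induction step is Lemma~\ref{lem:ric}(ii) and (iii), as $s_{t+1}=s_t+(1-s_t)/\kappa$. Thus $s_L\beta_L^2\le\beta_N^2\le\beta_L^2/s_L$. Letting $k\to\infty$ and using \eqref{eq:beta} gives \eqref{eq:all}.

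By \eqref{eq:all}, $\log\gamma_N^\star$ is a Cauchy sequence. The bounds on $\gamma_\infty^\star$ follow from \eqref{eq:all} and Theorem~\ref{thm:main}. Sharpness was shown in Section~\ref{sec:examples}.
\end{proof}

\subsection{Reductions}
Both parts of Theorem~\ref{thm:hard} use Lemma~\ref{lem:embed} and its notation. We specify integer matrices $B_i$ and an integer vector $b$, and then divide them all by an integer $K$ of polynomial bit length so that their norms are at most $1/2$. This rescales each orbit point and leaves the constant $\vartheta$ unchanged.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Let $W_0,W_1,\dots$ be the standard enumeration of the recursively enumerable subsets of $\mathbb N=\{0,1,\dots\}$. The set $\{e:W_e=\emptyset\}$ is undecidable, and $\{e:W_e\text{ is finite}\}$ is $\Sigma_2^0$-complete \cite{Soare}. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is a single integer polynomial $\pi$ such that
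\[
W_e=\{\tau_1:\ \tau\in\mathbb N^\nu,\ \pi(e,\tau)=0\}\qquad\text{for every }e.
\]
Let $\mathsf m(\tau)$ be the vector of monomials in $\tau$ of degree at most $2\deg\pi+1$, and let $\phi,\psi$ be integer polynomials in $\tau$ of at most that degree. Put $\ell=\nu+1$. There are integer matrices $A_1,\dots,A_\ell$ with
\begin{align*}
A_j(\mathsf m(\tau),*,*)&=(\mathsf m(\tau_1,\dots,\tau_j+1,\dots,\tau_\nu),0,0),\qquad j\le\nu,\\
A_\ell(\mathsf m(\tau),*,*)&=(0,\phi(\tau),\psi(\tau)),
\end{align*}
where the two scalar entries marked $*$ are ignored. The orbit of $b'=(\mathsf m(0),0,0)$ under these matrices consists of zero and all vectors $(\mathsf m(\tau),0,0)$ and $(0,\phi(\tau),\psi(\tau))$ with $\tau\in\mathbb N^\nu$.

To pass to two matrices, use $\ell$ blocks and set $b=(b',0,\dots,0)$,
\[
B_1(z_1,\dots,z_\ell)=(0,z_1,\dots,z_{\ell-1}),\qquad B_2(z_1,\dots,z_\ell)=\Big(\sum_jA_jz_j,0,\dots,0\Big).
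\]
Then $B_1^\ell=0$, and $B_2B_1^{j-1}$ acts as $A_j$ on vectors supported in the first block. Each point of the orbit of $b$ is supported in one block, where it equals a point of the orbit of $b'$. Every point of the orbit of $b'$ occurs in the first block. Let $\zeta$ be the last coordinate of the first block. Then $\vartheta$ is the least constant with $|\psi|\le\vartheta|\phi|$ on $\mathbb N^\nu$.

Apply Lemma~\ref{lem:embed} with $\rho=1$, and let $T\to\infty$ in its lower bound. This gives a two-model instance with $\|F_i\|\le1$ and
\[
\vartheta/2\le\gamma_\infty^\star\le3(1+\vartheta)(\ell+8).
\]
Its dimension $n_0$ depends only on $\pi$.

First take $\phi=\pi(e,\cdot)$ and $\psi=1$. By integrality, $\vartheta\le1$ if $W_e$ is empty, and $\vartheta=\infty$ otherwise. This proves the first claim, with $C_0=6(\ell+8)$.

Next take $\phi=1+\tau_1\pi(e,\tau)^2$ and $\psi=\tau_1$. The ratio $\psi/\phi$ equals $\tau_1$ at zeros of $\pi(e,\cdot)$ and is at most one elsewhere. So $\gamma_\infty^\star$ is finite exactly when $W_e$ is, which proves $\Sigma_2^0$-hardness. For membership, use \eqref{eq:beta} with $k=2$: the level $\gamma_\infty^\star$ is finite exactly when there is an integer $C$ such that $\beta_N\le C$ for all $N$. The condition $\beta_N\le C$ is decidable, as it amounts to finitely many rational inequalities $\mathbf D\preceq C^2\Pi_N^{-1}$.
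\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
We reduce from the NP-complete problem \textsc{Partition} \cite{GJ}: given positive integers $a_1,\dots,a_\nu$, decide whether $\sum_j\pm a_j=0$ for some choice of signs. Let $z=(\xi,\zeta)\in\R^3\times\R$, $B_1=0$, $\ell=1$, and $b=(0,1-2^\nu,-\nu,1)$. The other $2\nu$ matrices, one for each $j$ and each sign, are
\[
(\xi,\zeta)\mapsto\big(\xi+\zeta\cdot(\pm a_j,\,2^{j-1},\,1),\ \zeta\big).
\]
Before scaling, every nonzero orbit point is an integer vector with $\zeta=1$. It has $\xi=0$ exactly when $\nu$ factors were used, their powers of two sum to $2^\nu-1$, and their signed numbers sum to zero. The number $2^\nu-1$ is not a sum of fewer than $\nu$ powers of two. So no $j$ can repeat, since two equal powers could be merged. Such an orbit point therefore exists exactly when the partition does.

Lemma~\ref{lem:embed} gives an instance of polynomial size with $n=6$. If there is no partition, then $\vartheta\le1$, and $\gamma_N^\star\le54$ for all $N$. If there is one, the scaled orbit contains $(0,K^{-\nu-1})$, reached with $\nu$ factors. Then
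\[
\gamma_N^\star\ge\frac{\rho^{N-\nu-2}}{4K^{\nu+1}}\qquad\text{for }N\ge\nu+2.
\]
For a suitable $N=O(\nu\log K)$, with constant depending on $\rho$ and $\varepsilon$, the right-hand side is at least $\rho^{(1-\varepsilon)N}$, and $\rho^{(1-\varepsilon)N}>54$.
\end{proof}

\section{Lemmata}\label{app:lemmata}
The first two lemmata are standard. We include their short proofs.

\begin{lemma}\label{lem:balls}
Suppose that a family of closed balls in $\R^n$ has no common point. Then there are at most $n+1$ of them, with centres $x^a$ and radii $\varrho_a$, and positive weights $\theta_a$ of sum one, such that
\[
\min_{\hat x}\sum_a\theta_a|x^a-\hat x|^2>\sum_a\theta_a\varrho_a^2.
\]
\end{lemma}
\begin{proof}
By Helly's theorem for compact convex sets, some subfamily of at most $n+1$ balls has no common point. The convex, coercive function $\max_a\{|x^a-\hat x|^2-\varrho_a^2\}$ of this subfamily has a positive minimum. At the minimizer, zero is a convex combination of the active gradients. Thus $\hat x=\sum_a\theta_ax^a$, with positive weights on some of the active indices. This $\hat x$ also minimizes the weighted sum in the statement, and averaging the active terms gives the claim.
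\end{proof}

\begin{lemma}\label{lem:ric}
Let $\Ric(\Pi)=Q+F(\Pi^{-1}+S)^{-1}F^\tran$, where $\Pi,Q\succ0$ and $S\succeq0$.
\begin{enumerate}
\item[(i)] $|z'|^2_{\Ric(\Pi)^{-1}}=\min_z\{|z|^2_{\Pi^{-1}}+|z|^2_S+|z'-Fz|^2_{Q^{-1}}\}$.
\item[(ii)] $\Ric$ is monotone, and $Q\preceq\Ric(\Pi)\preceq Q+F\Pi F^\tran$.
\item[(iii)] If $\Ric(\Pi)\preceq\kappa Q$ and $0<s\le1$, then $\Ric(s\Pi)\succeq\big(s+\frac{1-s}\kappa\big)\Ric(\Pi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the formula for the weighted least-norm solution $(z,w)$ of $Fz+w=z'$. Part (ii) holds because inversion reverses the semidefinite order. For (iii), note that
\[
((s\Pi)^{-1}+S)^{-1}=s(\Pi^{-1}+sS)^{-1}\succeq s(\Pi^{-1}+S)^{-1}.
\]
Hence $\Ric(s\Pi)\succeq s\Ric(\Pi)+(1-s)Q$, and $Q\succeq\Ric(\Pi)/\kappa$.
\end{proof}

\begin{lemma}[Embedding]\label{lem:embed}
Let $M\ge2$, and let $B_1,\dots,B_M\in\mathbb Q^{d\times d}$ and $b\in\mathbb Q^d$ have norms at most $1/2$, with $B_1^\ell=0$. Write $z\in\R^d$ as $(\xi,\zeta)$, where $\zeta$ is one distinguished coordinate. Let $\mathcal O$ be the orbit $\{B_{i_j}\cdots B_{i_1}b:j\ge0\}$. Let $\vartheta\ge0$ be the least constant with $|\zeta|\le\vartheta|\xi|$ on $\mathcal O$, or $\infty$ if there is none. Assume either that $\rho=1$, or that $\ell=1$ and $\rho\in[1,2]$ is rational. On states $x=(p,z,u)\in\R\times\R^d\times\R$, define a fully measured instance by
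\begin{gather*}
F_1x=(\rho p,\ B_1z,\ 0),\qquad F_ix=(0,\ B_iz+pb,\ \zeta/2)\quad(i\ge2),\\
H_ix=(x,\ 2^{i-1}p,\ 2^{i-1}\xi)\quad(i\ge1).
\end{gather*}
Then $\|F_i\|\le\rho$ for all $i$, and $\gamma_N^\star\le3(1+\vartheta)(\ell+8)$ for all $N$. If $(\xi,\zeta)\in\mathcal O$ is reached with $j$ factors, then for every $T\ge0$,
\[
\gamma^\star_{T+j+2}\ge\frac{|\zeta|}{4\sqrt{1/S_T+|\xi|^2/4}},\qquad S_T=\sum_{t=0}^T\rho^{2t}.
\]
\end{lemma}
\begin{proof}
We have $\|F_1\|=\rho$. For $i\ge2$, $|F_ix|^2\le(|z|+|p|)^2/4+|z|^2/4\le|x|^2$.

\emph{Lower bound.} Using the initial state and $T$ steps in mode 1, reach $(1,0,0)$ with energy $1/S_T$. One undisturbed step in mode 2 leads to $(0,b,0)$. After $j$ more undisturbed steps, $p=0$ and $z=(\xi,\zeta)$. Take the last step in either mode 1 or mode 2. The two outputs differ only by $\xi$, in their last block, so measurement noises $\pm\xi/2$ make them equal. Both trajectories have energy $1/S_T+|\xi|^2/4$. Their terminal $u$-coordinates differ by $|\zeta|/2$, and Proposition~\ref{prop:gain} gives the bound.

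\emph{States of small energy.} Assume from now on that $\vartheta<\infty$. We claim that every trajectory with $\E\le1$ satisfies
\begin{equation}\label{eq:cone}
|\zeta_t|\le\vartheta|\xi_t|+(1+\vartheta)(\ell+2).
\end{equation}
The vector $z_t$ is a sum of terms, each multiplied by the $B$-matrices of all subsequent steps. The terms are $z_0$, the $z$-components of the disturbances, and an \emph{injection} $p_sb$ for each $s<t$ with $\sigma_s\ne1$. The initial state and the disturbances contribute at most $\sum_{j\ge0}2^{-j}=2$ in norm.

Call an injection \emph{long} if it is immediately preceded by $\ell$ steps in mode 1, and \emph{short} otherwise. All other modes reset $p$. So at a short injection, under either assumption on $\rho$ and $\ell$, the number $p_s$ is a sum of at most $\ell$ components of the disturbances or the initial state. Thus $|p_sb|\le\ell/2$, and the short injections contribute at most $\ell$ in total. Every long injection except the last is followed by $\ell$ consecutive steps in mode 1, which annihilate it. The last one, if any, contributes a scalar multiple of a point of $\mathcal O$. Hence $z_t$ is within distance $\ell+2$ of such a multiple, and \eqref{eq:cone} follows.

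\emph{Upper bound.} Take two trajectories with equal outputs and energies at most one. Let $x,x'$ be their states and $i\ge i'$ their modes at time $N-1$. The first output block gives $|x-x'|\le2$. If $i=i'$, then $|x_N-x_N'|\le2\rho+2\le6$.

If $i>i'$, put $\chi=(p,\xi)$ and $\chi'=(p',\xi')$. The other output blocks give $|2^{i-1}\chi-2^{i'-1}\chi'|\le2$. With $|\chi-\chi'|\le2$, this yields
\[
(2^{i-1}-2^{i'-1})|\chi|\le2+2^{i'},\qquad\text{so}\qquad|\chi|\le4.
\]
By \eqref{eq:cone}, $|(p,z)|\le Z:=(1+\vartheta)(\ell+6)$, and therefore $|(p',z')|\le Z+2$. No $F_i$ depends on $u$, so $|x_N|\le Z+1$ and $|x_N'|\le2(Z+2)+1$. In both cases $|x_N-x_N'|\le3Z+6\le3(1+\vartheta)(\ell+8)$. The inequality $\gamma_N^\star\le\Delta_N$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AF} G. Ackerson and K. Fu. On state estimation in switching environments. \emph{IEEE Trans. Automatic Control}, 15(1):10--17, 1970.
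\bibitem{ABMT} K. Adiprasito, I. B\'ar\'any, N. H. Mustafa, and T. Terpai. Theorems of Carath\'eodory, Helly, and Tverberg without dimension. arXiv:1806.08725, 2018.
\bibitem{ABB} A. Alessandri, M. Baglietto, and G. Battistelli. Luenberger observers for switching discrete-time linear systems. \emph{International Journal of Control}, 2007.
\bibitem{AR} P. Alriksson and A. Rantzer. Observer synthesis for switched discrete-time linear systems using relaxed dynamic programming. In \emph{Mathematical Theory of Networks and Systems}, 2006.
\bibitem{Basar} T. Ba\c{s}ar. Optimum performance levels for minimax filters, predictors and smoothers. \emph{Systems \& Control Letters}, 16(5):309--317, 1991.
\bibitem{Bell} P. Bell, V. Halava, T. Harju, J. Karhum\"aki, and I. Potapov. Matrix equations and Hilbert's tenth problem. \emph{International Journal of Algebra and Computation}, 18(8), 2008.
\bibitem{BB} H. A. P. Blom and Y. Bar-Shalom. The interacting multiple model algorithm for systems with Markovian switching coefficients. \emph{IEEE Trans. Automatic Control}, 33(8):780--783, 1988.
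\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems \& Control Letters}, 41(2):135--140, 2000.
\bibitem{Bougerol} P. Bougerol. Kalman filtering with random coefficients and contractions. \emph{SIAM J. Control and Optimization}, 31(4):942--959, 1993.
\bibitem{CSV} R. Chadha, A. P. Sistla, and M. Viswanathan. Probabilistic automata with isolated cut-points. In \emph{Mathematical Foundations of Computer Science}, 2013.
\bibitem{GJ} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{K} O. Kjellqvist. Minimax performance limits for multiple-model estimation. arXiv:2312.05159, 2023.
\bibitem{KR} O. Kjellqvist and A. Rantzer. Minimax adaptive estimation for finite sets of linear systems. In \emph{American Control Conference}, 2022. arXiv:2103.02479.
\bibitem{LR} B. Lincoln and A. Rantzer. Relaxing dynamic programming. \emph{IEEE Trans. Automatic Control}, 51(8):1249--1260, 2006.
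\bibitem{Magill} D. Magill. Optimal adaptive estimation of sampled stochastic processes. \emph{IEEE Trans. Automatic Control}, 10(4):434--439, 1965.
\bibitem{Mat} Yu. V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{MR} C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}. Plenum, 1977.
\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{Qu} Z. Qu. Contraction of Riccati flows applied to the convergence analysis of a max-plus curse of dimensionality free method. arXiv:1301.4777, 2013.
\bibitem{Soare} R. I. Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.
\bibitem{Vitus} M. P. Vitus, W. Zhang, A. Abate, J. Hu, and C. J. Tomlin. On efficient sensor scheduling for linear dynamical systems. \emph{Automatica}, 48(10), 2012.
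\bibitem{ZAH} W. Zhang, A. Abate, and J. Hu. Efficient suboptimal solutions of switched LQR problems. In \emph{American Control Conference}, 2009.
\end{thebibliography}

\end{document}
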